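# The Empirical Fisher with Selective Forgetting Is Optimal for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted sums of outer products of past gradients are widely used as stand-ins for the Fisher information matrix, and are widely held to be poor curvature matrices. We show that for noise-free convex problems this depends on how old gradients are forgotten. We give a rule that forgets them one at a time, under which natural gradient steps with this matrix minimize any Lipschitz convex function of $n$ variables to relative accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ iterations. Each iteration is a single rank-one update and uses at most one gradient. The result is a deterministic cutting-plane method with optimal oracle complexity and $O(n^3\log(1/\epsilon))$ arithmetic. To our knowledge, this cost was previously reached only with randomization and fast matrix multiplication. The method also adapts to the gradients it observes: up to constants, it is minimax optimal for every ellipsoid of gradients at once, without being told the ellipsoid. Finally, we prove that replacing our rule with exponentially decayed averaging loses a factor of order $n$ on convex feasibility problems, for every choice of decay rate and step size.

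**Keywords:** natural gradient methods, empirical Fisher, 2nd-order optimization, cutting-plane methods, oracle complexity

## 1 Introduction and Overview

Many optimizers precondition the gradient with a weighted sum of outer products of earlier gradients. Examples include the online Newton step (Hazan et al., 2007) and AdaGrad (Duchi et al., 2011). Martens (2020, Section 11) interprets such sums as running estimates of the empirical Fisher, and argues that this is a questionable curvature matrix. Evaluated at the current point alone, it performs badly even on $h(\theta)=\theta^2/2$. Kunstner et al. (2019) give further evidence against it.

That discussion contains two remarks which are our starting point. The first is that a good stochastic method should be able to perform nearly optimally once the noise is removed. The second is that the weighting of past gradients can change convergence in ways that are poorly understood. Martens compares equal weights with exponentially decaying ones, and leaves the relationship between these methods and true 2nd-order methods open. We ask how good a running empirical Fisher can be in the noise-free setting, if its weights are chosen well.

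In **Section 3** we describe a method which answers this question. When a gradient arrives, the method adds its normalized outer product to the curvature matrix and takes the usual natural gradient step. It also keeps $O(n)$ past gradients, each with a multiplier. When a multiplier becomes too small relative to the weight of its gradient, that one weight is reduced. We call this *selective forgetting*.

In **Section 4.1** we bound the error of this method by the volumes which its gradients span. The bound needs neither smoothness nor strong convexity. It gives the optimal rate $1/\sqrt T$ for the first $T\le n$ iterations, and the optimal rate $e^{-\Omega(T/n)}$ after that.

This has a consequence outside machine learning. To find a point in a convex set given by a separation oracle, the best deterministic method we know of needs $n^{\omega+1}$ operations times a logarithm (Vaidya, 1996), where $\omega$ is the exponent of matrix multiplication. Lee et al. (2015) and Jiang et al. (2020) lowered the power of $n$ to $3$ with elaborate randomized data structures. Selective forgetting attains the power $3$ deterministically, using only matrix-vector products and the Sherman–Morrison formula.

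In **Section 4.2** we show that the bound cannot be improved, beyond constants, for any ellipsoid containing the gradients. In **Section 5** we show that exponential averaging is slower by a factor of order $n$. All proofs are self-contained, and those of the three theorems appear in the appendices.

## Table of Notation

| Notation | Description |
|---|---|
| $[x]_i$ | $i$-th entry of a vector $x$ |
| $\lVert x\rVert$, $\lVert x\rVert_A$ | Euclidean norm, and $\sqrt{x^\top Ax}$ |
| $h$, $\theta$, $n$ | objective, current parameters, and their dimension |
| $T$ | number of iterations |
| $B$, $\lambda$ | curvature matrix and damping constant |
| $\theta_i$, $g_i$, $w_i$ | a stored query point, its gradient, and its weight |
| $\ell_i$, $\sigma_i$ | length $\lVert g_i\rVert_{B^{-1}}$ and leverage $w_i\ell_i^2$ |
| $d_i$, $\mu_i$ | linear coefficient and multiplier, with $d_i+\mu_i=w_i\ell_i$ |
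| $\rho_i$ | the ratio $\mu_i/(w_i\ell_i)$ |
| $V_k$ | largest $k$-dimensional volume of a parallelotope spanned by $k$ stored gradients |

## 2 The Oracle Framework

The method starts from $\theta_0\in\mathbb R^n$. When it queries a point $\theta$, an oracle returns a nonzero vector $g$, which we call the gradient. We assume only that there is a point $u$ with $\|\theta_0-u\|\le R$ such that every answer satisfies
$$
g^\top(\theta-u)\ge0. \tag{1}
$$
The answers may otherwise be adversarial, and may depend on the history.

In *convex optimization*, $u$ is a minimizer of a convex function $h:\mathbb R^n\to\mathbb R$ and $g$ is a subgradient, so that $g^\top(\theta-u)\ge h(\theta)-h(u)\ge 0$. If a subgradient is zero we stop and return the query point.

In *convex feasibility*, $u$ belongs to a convex set $K$. The oracle either reports that $\theta\in K$, in which case we stop, or returns $g$ with $g^\top(\theta-z)\ge0$ for all $z\in K$.

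We count exact arithmetic operations on real numbers, including comparisons and square roots.

## 3 The Running Empirical Fisher with Selective Forgetting

### 3.1 The Quadratic Model

The method stores a vector $v$ and a buffer of records $(\theta_i,g_i,w_i,d_i)$, with $w_i>0$ and $d_i\in\mathbb R$. Its curvature matrix is the damped running empirical Fisher
$$
B=\lambda I+\sum_i w_i\,g_ig_i^\top,\qquad \lambda>0 .
$$
The current point $\theta$ is the minimizer over $z$ of the quadratic model
$$
\frac\lambda2\|z-v\|^2+\sum_i\Big[d_i\,g_i^\top(z-\theta_i)+\frac{w_i}{2}\big(g_i^\top(z-\theta_i)\big)^2\Big].
$$
Equivalently,
$$
B\theta=\lambda v+\sum_i\big(w_i\,g_i^\top\theta_i-d_i\big)\,g_i . \tag{2}
$$
For each record we define
$$
\ell_i=\|g_i\|_{B^{-1}},\qquad \sigma_i=w_i\ell_i^2,\qquad \mu_i=w_i\ell_i-d_i,\qquad \rho_i=\frac{\mu_i}{w_i\ell_i}. \tag{3}
$$
The leverages satisfy $0<\sigma_i<1$ and $\sum_i\sigma_i=n-\lambda\operatorname{tr}B^{-1}<n$.

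### 3.2 The Iteration

Let $\gamma=1/16$. We start with $v=\theta_0$ and an empty buffer. Each iteration performs the first of the following steps that applies.

1. **Forget.** If $\min_j\rho_j<1/2$, choose an index $i$ attaining the minimum and multiply $w_i$ by $9/10$. Keep $v$ and every $\mu_j$ unchanged.

2. **Remove.** If some $\sigma_i<1/400$, delete that record. Keep $v$ and the remaining $\mu_j$ unchanged.

3. **Query.** Obtain $g$ at $\theta$, and set $L=\|g\|_{B^{-1}}$ and $p=(\gamma/L)B^{-1}g$. Replace $v$ by $v-p$, and each $d_j$ by $d_j+w_jg_j^\top p$. Then add the record $(\theta,\ g,\ \gamma/L^2,\ 0)$.

After the step, $B$ and the $\ell_j$ are updated. Each step prescribes either the $\mu_j$ or the $d_j$, and the other family is recomputed from $d_j+\mu_j=w_j\ell_j$. The new $\theta$ is then given by eqn. 2. The final output is the weighted average
$$
\bar\theta=\frac{\sum_i\mu_i\theta_i}{\sum_i\mu_i}.
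$$

A query step is an ordinary natural gradient step. Using primes for updated quantities, eqn. 2 gives
$$
B'\theta'=B\theta-Bp+(\gamma/L^2)gg^\top\theta=B'\theta-(\gamma/L)g .
$$
With $\hat g=g/L$ this says
$$
B'=B+\gamma\,\hat g\hat g^\top,\qquad \theta'=\theta-\gamma\,B'^{-1}\hat g . \tag{4}
$$

Multiplying an oracle answer by $t>0$ divides its weight by $t^2$ and its $d_i$ and $\mu_i$ by $t$. It changes neither $B$ nor the sequence of query points.

### 3.3 Computational Aspects

Every iteration changes $B$ by a matrix of rank one, so the Sherman–Morrison formula updates $B^{-1}$ in $O(n^2)$ operations. It also updates each $\ell_j^2$ at the cost of one inner product.

A query happens only when all leverages are at least $1/400$. Since the leverages sum to less than $n$, the buffer never holds more than $\min\{400n,T\}$ records. When $T<n$ we can store $B^{-1}$ as $\lambda^{-1}I$ plus at most $T$ rank-one terms. Thus each iteration takes $O(n\min\{n,T\})$ operations in the worst case, and the storage is of the same order.

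## 4 Convergence Speed

### 4.1 The Main Result

The following theorem is proved in Appendix A. We have made no effort to optimize its constants. We take $V_k=0$ if fewer than $k$ gradients are stored.

**Theorem 1.** *Suppose that every oracle answer satisfies eqn. 1, and that the method has run for $T\ge1$ iterations, where $T\ge 2\cdot10^5\lambda R^2$. Then the buffer is nonempty, all $\mu_i$ are positive, and*
$$
\frac{\sum_i\mu_i\,g_i^\top(\theta_i-u)}{\sum_i\mu_i}\;\le\;\frac{4}{\sqrt\lambda}\ \max_{1\le k\le\min\{n,T\}}\Big(e^{-T/50000}\,V_k\Big)^{1/k}. \tag{5}
$$
*In particular, for convex optimization with $\lambda=T/(2\cdot10^5R^2)$,*
$$
h(\bar\theta)-\min h\;\le\;\frac{1800R}{\sqrt T}\ \max_{1\le k\le\min\{n,T\}}\Big(e^{-T/50000}\,V_k\Big)^{1/k}. \tag{6}
$$

The idea of the proof is as follows. Write $s_i=g_i^\top(\theta_i-u)$. The usual analysis of an iteration like eqn. 4 tracks $\|\theta-u\|_B^2$. By eqn. 2 and the Cauchy–Schwarz inequality, this is at most
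$$
\lambda\|v-u\|^2+\sum_i\big(d_i^2/w_i-2d_is_i+w_is_i^2\big).
$$
Convexity gives no useful upper bound on $s_i$, and the terms $w_is_i^2$ are what force the ellipsoid method to use $\gamma$ of order $1/n$.

We replace each of these terms by the linear term $2w_i\ell_is_i$. The resulting expression grows by at most $\gamma^2$ in a query step, however large the $s_i$ are, while $\log\det B$ grows by about $\gamma$. The coefficient of $s_i$ in this expression is $2\mu_i$, and the purpose of forgetting is to keep it positive. It turns out that forgetting at the smallest $\rho_i$ itself makes a constant amount of progress, so it pays for its own arithmetic.

#### 4.1.1 Some Consequences of Theorem 1

If $h$ is $G$-Lipschitz then $V_k\le G^k$, and eqn. 6 gives
$$
h(\bar\theta)-\min h\le G\,r_T,\qquad\text{where}\quad r_T=\frac{1800R}{\sqrt T}\,e^{-T/(50000\,n)} .
$$
Accuracy $\epsilon GR$ with $\epsilon\le1/2$ therefore takes $O(\min\{\epsilon^{-2},\,n\log(1/\epsilon)\})$ iterations.

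A global Lipschitz constant is not needed if we return the best query point. Apply eqn. 5 to the gradients rescaled to unit length. Some record then has $s=g_i^\top(\theta_i-u)\le r_T$. The point $z=u+sg_i$ satisfies $g_i^\top(z-\theta_i)=0$, so $h(z)\ge h(\theta_i)$. Hence
$$
\min_i h(\theta_i)\le\max_{\|z-u\|\le r_T}h(z).
$$
On the example $h(\theta)=\theta^2/2$, the error is thus exponentially small in $T$. The bound also shows that an affine reparameterization with condition number $\kappa$ adds only $O(n\log\kappa)$ to the bound on the number of iterations.

The same argument solves the feasibility problem.

**Corollary 2.** *Let $K\subseteq[-R,R]^n$ be a convex set given by a separation oracle, and let $0<r\le R$. A deterministic algorithm either finds a point of $K$ or correctly reports that $K$ contains no Euclidean ball of radius $r$. It uses $O(n\log(2R/r))$ oracle calls, $O(n^3\log(2R/r))$ further operations, and storage for $O(n^2)$ numbers.*

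*Proof.* Run $T=\lceil50000\,n\log(10R/r)\rceil$ iterations from the origin, with unit gradients and $\lambda=T/(2\cdot10^5nR^2)$. Suppose that $K$ contains a ball of radius $r$ with center $u$, and that no query lies in $K$. Then $\|u\|\le R\sqrt n$, and every answer has $g^\top(\theta-u)\ge r$. Eqn. 5 gives
$$
r\le1800R\sqrt{n/T}\;e^{-T/(50000\,n)}\le\frac{1800}{\sqrt{50000}}\cdot\frac r{10}<r,
$$
which is a contradiction. ∎

For example, a system of linear inequalities with $N$ nonzero coefficients has a separation oracle costing $O(N)$. Its feasibility problem, in the sense of Corollary 2, is therefore solved deterministically in $O((nN+n^3)\log(2R/r))$ operations.

As a second example, consider a submodular function on $n$ elements with integer values in $[-M,M]$, where $M\ge1$. Its Lovász extension is convex on $[0,1]^n$, and a subgradient costs $n+1$ evaluations and a sort (Lovász, 1983). The points within $1/2$ of the minimum value contain a copy of the cube scaled by $1/(4M)$. We answer queries outside the cube with a violated facet, and those inside it with a subgradient. By the proof of Corollary 2, one of the queries is within $1/2$ of the minimum, and one of its threshold sets is then an exact minimizer. This takes $O(n^2\log 2M)$ evaluations and $O(n^3\log2M)$ further operations, without randomization.

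#### 4.1.2 Related Results

The table compares Corollary 2 with the main earlier bounds, up to constants. Here $\Lambda=\log(2nR/r)$.

| Method | Oracle calls | Further operations | Deterministic |
|---|---|---|---|
| Ellipsoid (Shor, 1977; Nemirovski and Yudin, 1983) | $n^2\Lambda$ | $n^4\Lambda$ | yes |
| Vaidya (1996) | $n\Lambda$ | $n^{\omega+1}\Lambda$ | yes |
| Lee et al. (2015) | $n\Lambda$ | $n^3\Lambda^{O(1)}$ | no |
| Jiang et al. (2020) | $n\Lambda$ | $n^3\Lambda$ | no |
| Corollary 2 | $n\log(2R/r)$ | $n^3\log(2R/r)$ | yes |

The closest result is that of Jiang et al. (2020), who also give evidence that $n^2$ operations per oracle call cannot be improved. In Vaidya's framework, which they follow, every weight changes whenever the iterate moves. They track the resulting leverages using random projections and fast rectangular matrix multiplication. In our method only one weight changes at a time, so the leverages are cheap to maintain exactly.

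Rodomanov and Nesterov (2023) combine the subgradient and ellipsoid methods, obtaining both a dimension-free rate and a linear one. Their linear rate is $e^{-\Omega(T/n^2)}$.

Several of our ingredients have earlier sources. The removal of cuts with small leverage is due to Vaidya (1996). Dual variables for the ellipsoid method go back to Burrell and Todd (1985), and Todd (2023) studies ellipsoid steps that decrease the weight of a constraint. Our averaged output follows the accuracy certificates of Nemirovski et al. (2010).

The equation $\rho_i=1$ is a damped form of the equation defining $\ell_1$ Lewis weights. It is also closely related to the optimality conditions behind the inscribed ellipsoid method (Tarasov et al., 1988). Lemma 6 uses the monotonicity that Cohen and Peng (2015) use to compute Lewis weights. Log-determinant potentials are standard for the second-order perceptron (Cesa-Bianchi et al., 2005) and the online Newton step. We believe that the forgetting rule, and the potential that makes it pay for itself, are new.

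### 4.2 Optimality for Every Ellipsoid of Gradients

Gradients often concentrate near a few directions. To model this, let $E$ be an ellipsoid centered at the origin, with semi-axes $a_1\ge\dots\ge a_n>0$. Let $\mathcal C(E,R)$ be the class of convex functions whose subgradients lie in $E$ and which have a minimizer within distance $R$ of $\theta_0$.

Let $\epsilon^*(T,E,R)$ be the infimum of the worst-case error on this class, over all deterministic methods making $T$ queries. These methods may know $E$, receive function values as well as subgradients, and use unlimited computation.

**Theorem 3.** *For every $T\ge1$ and $1\le k\le n$,*
$$
\epsilon^*(T,E,R)\ge\frac{R}{2\sqrt k}\,\big(8^{-T}a_1\cdots a_k\big)^{1/k}.
$$

The proof, in Appendix B, is a resisting-oracle argument in the style of Nemirovski and Yudin (1983). We claim no novelty for the technique.

#### 4.2.1 Some Consequences of Theorem 3

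**Corollary 4.** *Run the method for $110000\,T$ iterations, with the damping of eqn. 6 for that budget. Then, for every ellipsoid $E$ and every $h\in\mathcal C(E,R)$,*
$$
h(\bar\theta)-\min h\le90\,\epsilon^*(T,E,R).
$$

*Proof.* Any $k$ vectors of $E$ span a volume of at most $a_1\cdots a_k$. Since $e^{-2.2}<1/8$, eqn. 6 bounds the error by
$$
5.5\,\frac R{\sqrt T}\max_{k\le n}A_k,\qquad\text{where}\quad A_k=(8^{-T}a_1\cdots a_k)^{1/k}.
$$
For $k\le T$, Theorem 3 gives $RA_k/\sqrt T\le2\epsilon^*$. For $k>T$ we have $A_k\le(a_1\cdots a_T)^{1/T}=8A_T$. The error is therefore at most $88\,\epsilon^*$. ∎

For instance, if $a_i=i^{-q}$ for a fixed $q>0$, the error after $T$ iterations is $O(RT^{-q-1/2})$ in every dimension. Regret-based guarantees for this class, such as those for AdaGrad, are of order $T^{-1/2}$ in the worst case. A method that knew $E$ could get a faster rate by running a cutting-plane method on the leading axes. Selective forgetting needs to know neither their directions nor their lengths.

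## 5 The Limits of Exponential Averaging

It is natural to ask whether the buffer can be avoided by forgetting all gradients at the same rate. With $\hat g=g/\|g\|_{B^{-1}}$, this gives the iteration
$$
\theta'=\theta-\alpha B^{-1}\hat g,\qquad B'=\beta\big(B+\gamma\,\hat g\hat g^\top\big)+(1-\beta)\lambda I . \tag{7}
$$
Here $\alpha,\gamma>0$, $0<\beta\le1$ and $\lambda\ge0$ are arbitrary, as is the positive definite initial matrix. All of them may depend on $n$.

This family contains eqn. 4 without forgetting. It also contains the ellipsoid method, so a suitable tuning solves feasibility problems in $O(n^2\log(1/r))$ iterations as $r\to0$. The following theorem, proved in Appendix C, shows that no tuning is faster.

**Theorem 5.** *Let $n\ge131$. Fix the parameters of eqn. 7 and a point $u\ne\theta_0$. For every sufficiently small $r$, there is a sequence of valid separating vectors for the ball of radius $r$ around $u$ under which the iterates stay outside that ball for at least*
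$$
\big\lfloor (n-1)^2\log(1/r)/260\big\rfloor
$$
*iterations.*

Selective forgetting needs $O(n\log(1/r))$ iterations against the same class of oracles. Note that Theorem 5 concerns separation oracles. It does not assert that the separating vectors are the subgradients of a single convex function.

## 6 Conclusions and Open Questions

We have shown that a running empirical Fisher can meet the standard proposed by Martens (2020): without noise, it supports a method that is optimal on convex problems. This does not require the matrix to approximate a Hessian, and indeed the objective need not have one. What matters is that each stored gradient keeps a multiplier large enough to justify its weight.

Our analysis assumes exact arithmetic, and its constants are far too large to say anything about practical performance. Several questions remain.

- Is there a version for noisy gradients that keeps the guarantee of Theorem 1 and is also Fisher efficient?
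- How many bits of precision does the method need, and how far can its constants be reduced?
- Does selective forgetting have a useful analogue for diagonal or Kronecker-factored matrices?

## Appendix A. Proof of Theorem 1

Throughout, primes denote values after an iteration, and $s_i=g_i^\top(\theta_i-u)\ge0$. We repeatedly use the inequality $gg^\top\preceq\|g\|_{B^{-1}}^2B$.

### A.1 The Multipliers Stay Positive

**Lemma 6.** *At all times, every record satisfies $\rho_i\ge0.31$ and $\mu_i\ge\sqrt{w_i}/50$.*

*Proof.* Just before a query step, all records have $\rho_i\ge1/2$ and $\sigma_i\ge1/400$. In particular $d_i\le w_i\ell_i/2$. Since $\|p\|_B=\gamma$, we have $|g_i^\top p|\le\gamma\ell_i$, and so $d_i'\le(1/2+\gamma)w_i\ell_i$. Since $B'\preceq(1+\gamma)B$, we have $\ell_i'\ge\ell_i/\sqrt{1+\gamma}$. Therefore
$$
\rho_i'=1-\frac{d_i'}{w_i\ell_i'}\ge1-\Big(\frac12+\gamma\Big)\sqrt{1+\gamma}>0.42,\qquad \sigma_i'\ge\frac1{425}.
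$$
The new record has ratio $1$ and leverage $\gamma/(1+\gamma)=1/17$, so it satisfies the same bounds. After a query step, every record thus has $\mu_i>0$ and
$$
\mu_i^2/w_i=\rho_i^2\sigma_i\ge0.42^2/425>1/2500 .
$$
The other two steps preserve the multipliers of the surviving records and do not increase their weights. This proves the second claim.

Just before a removal step, all ratios are at least $1/2$. The step has $B'\succeq\frac{399}{400}B$, so afterwards all ratios are at least $\frac12\sqrt{399/400}>0.42$.

It remains to consider a maximal run of consecutive forgetting steps. Mark the values at its start with a superscript $0$. The run follows a query or a removal, so $\rho_j^0\ge0.42$ for all $j$. We show by induction that $w_j\ge\frac9{16}w_j^0$ for all $j$ throughout the run.

While this holds we have $B\succeq\frac9{16}B^0$, and hence $\ell_j\le\frac43\ell_j^0$. Because the multipliers are constant during the run,
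$$
\rho_j=\rho_j^0\,\frac{w_j^0\ell_j^0}{w_j\ell_j}\ge0.315\,\frac{w_j^0}{w_j}. \tag{8}
$$
The record selected next has $\rho_i<1/2$, so $w_i>0.63\,w_i^0$. Its new weight exceeds $0.567\,w_i^0>\frac9{16}w_i^0$, which completes the induction. Finally, eqn. 8 and $w_j\le w_j^0$ give $\rho_j\ge0.315$. ∎

### A.2 The Potential

Define
$$
\Phi=\lambda\|v-u\|^2+\sum_i\Big(\frac{d_i^2}{w_i}+2\mu_is_i\Big)-\frac18\log\det(B/\lambda). \tag{9}
$$
We have $d_i^2/w_i=\sigma_i-2\mu_i\ell_i+\mu_i^2/w_i$ and $\sum_i\sigma_i=n-\lambda\operatorname{tr}B^{-1}$. So the potential can also be written as
$$
\Phi=\lambda\|v-u\|^2+n+\sum_i\Big(\frac{\mu_i^2}{w_i}+2\mu_is_i\Big)-\Big(\lambda\operatorname{tr}B^{-1}+2\sum_i\mu_i\ell_i\Big)-\frac18\log\det(B/\lambda). \tag{10}
$$

**Lemma 7.** *A query step decreases $\Phi$ by at least $0.0036$.*

*Proof.* We use eqn. 9. The first term changes by $-2\lambda(v-u)^\top p+\lambda\|p\|^2$. The new record has $d=0$, so $\sum_id_i^2/w_i$ changes by
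$$
2\sum_id_i\,g_i^\top p+\sum_iw_i(g_i^\top p)^2 .
$$
Here and below, the sums run over the old records.

Since $B'\succeq B$, we have $\ell_i'\le\ell_i$, and so $\mu_i'=w_i\ell_i'-d_i'\le\mu_i-w_ig_i^\top p$. For the same reason, the new multiplier is at most $(\gamma/L^2)L=\gamma/L$. By eqn. 1 and the identity $(\gamma/L)g=Bp$, the term $2\sum\mu_is_i$ increases by at most
$$
-2\sum_iw_is_i\,g_i^\top p+2p^\top B(\theta-u).
$$

The terms linear in $p$ in these three expressions add up to
$$
2p^\top\Big[B(\theta-u)-\lambda(v-u)-\sum_i(w_is_i-d_i)\,g_i\Big],
$$
which is zero by eqn. 2. The quadratic terms add up to $p^\top Bp=\gamma^2$. Finally, $\det B'=(1+\gamma)\det B$. Thus
$$
\Phi'-\Phi\le\gamma^2-\tfrac18\log(1+\gamma)<-0.0036 . \qquad∎
$$

**Lemma 8.** *A forgetting step decreases $\Phi$ by at least $10^{-5}$.*

*Proof.* We use eqn. 10, in which $v$ and the multipliers are unchanged. Let $i$ be the selected record, and write $\rho=\rho_i$, $\sigma=\sigma_i$ and $\delta=w_i/10$. Then $B'=B-\delta g_ig_i^\top$. Set $c_j=g_j^\top B^{-1}g_i$.

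For each $j$, apply the Cauchy–Schwarz inequality with $z=B^{-1}g_j$:
$$
\ell_j'\ge\frac{g_j^\top z}{\|z\|_{B'}}=\frac{\ell_j^2}{\sqrt{\ell_j^2-\delta c_j^2}}\ge\ell_j+\frac{\delta c_j^2}{2\ell_j}.
$$
The last step uses $(1-x)^{-1/2}\ge1+x/2$. As $\mu_j>0$ and $\rho$ is the smallest ratio, this gives
$$
2\mu_j(\ell_j'-\ell_j)\ge\delta\rho_jw_jc_j^2\ge\delta\rho\,w_jc_j^2 .
$$
The Sherman–Morrison formula gives $\operatorname{tr}B'^{-1}-\operatorname{tr}B^{-1}\ge\delta\|B^{-1}g_i\|^2$. Since $\rho<1$, the quantity $\lambda\operatorname{tr}B^{-1}+2\sum_j\mu_j\ell_j$ therefore increases by at least
$$
\delta\rho\Big(\lambda\|B^{-1}g_i\|^2+\sum_jw_jc_j^2\Big)=\delta\rho\,\|B^{-1}g_i\|_B^2=\frac{\rho\sigma}{10}.
$$

Meanwhile, $\mu_i^2/w_i=\rho^2\sigma$ increases by $\rho^2\sigma/9$, and $\log\det B$ decreases by $-\log(1-\sigma/10)\le\sigma/9$. Combining these,
$$
\Phi'-\Phi\le-\frac\sigma9\Big(0.9\rho-\rho^2-\frac18\Big).
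$$

By Lemma 6 we have $0.31\le\rho<0.5$. The bracket is concave in $\rho$ and exceeds $0.057$ at both ends of this interval. Lemma 6 also gives $\sigma=\mu_i^2/(w_i\rho^2)\ge1/625$. The decrease is thus at least $0.057/5625>10^{-5}$. ∎

**Lemma 9.** *A removal step increases $\Phi$ by at most $0.0029$.*

*Proof.* We again use eqn. 10. Since $B'\preceq B$, neither $\operatorname{tr}B^{-1}$ nor any surviving $\ell_j$ decreases, so these terms cannot increase $\Phi$. The terms of the removed record add up to
$$
\mu_i^2/w_i-2\mu_i\ell_i+2\mu_is_i\ge\sigma_i(\rho_i^2-2\rho_i)\ge-\sigma_i .
$$
Also $\det B'=(1-\sigma_i)\det B$. As $\sigma_i<1/400$, we obtain
$$
\Phi'-\Phi\le\sigma_i-\tfrac18\log(1-\sigma_i)<0.0029 . \qquad∎
$$

### A.3 Completing the Proof

Initially $\Phi\le\lambda R^2$. There are never more removals than queries, so by Lemmas 7 and 9 these two kinds of step together decrease $\Phi$ by at least $0.00035$ per step on average. With Lemma 8, this shows that after $T$ iterations
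$$
\Phi\le\lambda R^2-10^{-5}T\le-\frac{T}{2\cdot10^5}.
$$
An empty buffer has $\Phi\ge0$, so the buffer is nonempty. Its multipliers are positive by Lemma 6.

Let $\epsilon$ be the left side of eqn. 5. We may assume $\epsilon>0$, since otherwise there is nothing to prove. Dropping the squared terms from eqn. 9 gives
$$
\log\det(B/\lambda)\ge16\,\epsilon\sum_i\mu_i+\frac T{25000}. \tag{11}
$$

For a set $S$ of records, let $\operatorname{vol}(S)$ be the volume spanned by their gradients, with $\operatorname{vol}(\emptyset)=V_0=1$. Expanding in the principal minors of the weighted Gram matrix gives
$$
\det(B/\lambda)=\sum_S\operatorname{vol}(S)^2\prod_{i\in S}\frac{w_i}\lambda .
$$
Put $t_i=16\,\epsilon\mu_i$. By Lemma 6, $w_i\le2500\mu_i^2\le(4/\epsilon)^2t_i^2$. Hence
$$
\det(B/\lambda)\le\max_{0\le k\le\min\{n,T\}}\Big[V_k^2\Big(\frac4{\epsilon\sqrt\lambda}\Big)^{2k}\Big]\ \prod_i(1+t_i^2).
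$$

Since $1+t^2\le e^t$ for $t\ge0$, the product is at most $\exp(16\,\epsilon\sum_i\mu_i)$. Comparing with eqn. 11, some $k$ satisfies
$$
V_k^2\Big(\frac4{\epsilon\sqrt\lambda}\Big)^{2k}\ge e^{T/25000}.
$$
The right side exceeds $1$, so $k\ge1$. Solving for $\epsilon$ yields eqn. 5.

For convex $h$, Jensen's inequality and $h(\theta_i)-h(u)\le s_i$ give $h(\bar\theta)-h(u)\le\epsilon$. Eqn. 6 follows because $4\sqrt{2\cdot10^5}<1800$. ∎

## Appendix B. Proof of Theorem 3

Take $\theta_0=0$, use the axes of $E$ as coordinates, and set $b=R/\sqrt k$. For each $i\le k$ the oracle keeps a center $c_i$ and a counter $t_i$, both initially zero. These define the function
$$
P_i(z)=a_i\Big(2^{-t_i}\big|[z]_i-c_i\big|+\frac b2\,8^{-t_i}\Big).
$$

Given a query $\theta$, the oracle chooses an index $i$ maximizing $P_i(\theta)$. It sets $\xi=1$ if $c_i\ge[\theta]_i$, and $\xi=-1$ otherwise. It then creates the affine piece
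$$
z\mapsto a_i\Big(2^{-t_i}\,\xi\,(c_i-[z]_i)+\frac b2\,8^{-t_i}\Big).
$$
This piece is at most $P_i$ everywhere, and equals $P_i$ at $\theta$. The oracle answers with the value and gradient of a largest piece at $\theta$, among those created so far. Finally, it adds $\frac34\xi b\,4^{-t_i}$ to $c_i$ and increases $t_i$ by one.

We treat the method's output as query number $T+1$. Let $h$ be the maximum of zero and all $T+1$ pieces.

*The answers are consistent with $h$.* After an update, the new $P_i$ is bounded, in terms of the old $c_i$ and $t_i$, by
$$
a_i\Big(2^{-t_i-1}\big|[z]_i-c_i\big|+\Big(\frac38+\frac1{16}\Big)b\,8^{-t_i}\Big)\le P_i(z).
$$
So the functions $P_i$ never increase. At a query point $\theta$, every later piece is therefore at most the value which $\max_iP_i(\theta)$ had at the time of that query. That value is positive, and is attained by the piece created then. Thus the answer was the value and a subgradient of $h$.

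*The function $h$ belongs to the class.* Its subgradients are convex combinations of zero and vectors of length at most $a_i$ along the $i$-th axis, so they lie in $E$. Let $u$ have the final centers as its first $k$ coordinates, and zeros elsewhere. Each center has moved a total of at most $\frac34b\sum_{t\ge0}4^{-t}=b$, so $\|u\|\le R$.

Consider a piece created with counter $t$, center $c_i$ and sign $\xi$. The later moves of that center total at most a third of the move made at that time, and so $\xi([u]_i-c_i)\ge\frac b2\,4^{-t}$. The piece is therefore nonpositive at $u$. Hence $h(u)=0=\min h$.

*The output has large error.* When the output is submitted, the counters sum to $T$. Bounding a maximum from below by a geometric mean, the value of $h$ at the output is at least
$$
\max_{i\le k}\frac b2\,a_i8^{-t_i}\ge\frac R{2\sqrt k}\big(8^{-T}a_1\cdots a_k\big)^{1/k}. \qquad∎
$$

## Appendix C. Proof of Theorem 5

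Write $x=\theta-u$, $Q=\|x\|_B^2$ and $\tau=\operatorname{tr}B$, and set $D=\beta\big(1+\frac{2\gamma}{n-1}\big)$. For $\theta$ outside the ball, a nonzero vector $g$ is a valid answer when $g^\top x\ge r\|g\|$.

We first describe an answer that is available whenever
$$
r^2\tau\le\min\{Q/2,\ \alpha^2\}. \tag{12}
$$
In this case $\|x\|^2\ge Q/\tau\ge2r^2$, so $\theta$ is outside the ball. By averaging over an orthonormal basis of $x^\perp$, we find a unit vector $e\perp x$ with $e^\top Be\le\tau/(n-1)$. The oracle returns the unit vector
$$
g=\frac{r\,x}{\|x\|^2}+\sqrt{1-\frac{r^2}{\|x\|^2}}\;e ,
$$
which is valid because $g^\top x=r$.

By the Cauchy–Schwarz inequality,
$$
\|g\|_{B^{-1}}^2\ge\frac{(g^\top e)^2}{e^\top Be}\ge\frac{n-1}{2\tau}.
$$
Thus $\|\hat g\|^2\le2\tau/(n-1)$. By eqn. 12, the number $\zeta=\hat g^\top x=r\|\hat g\|$ lies in $[0,\alpha/4]$. Eqn. 7 now gives
$$
\tau'\le D\tau+n\lambda,\qquad Q'\ge\beta\big(Q-2\alpha\zeta+\alpha^2+\gamma(\alpha-\zeta)^2\big)\ge\beta\Big(Q+\frac{(1+\gamma)\alpha^2}2\Big). \tag{13}
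$$
In particular, under these answers $Q$ stays above a positive constant that does not depend on $r$.

**The case $D\le1+260/(n-1)^2$.** For $t\le(n-1)^2\log(1/r)/260$, eqn. 13 gives $\tau_t\le(\tau_0+n\lambda t)/r$. So $r^2\tau_t$ tends to zero with $r$, uniformly over this range of $t$. For small $r$, induction shows that eqn. 12 holds over the whole range, which proves the claim in this case.

**The case $D>1+260/(n-1)^2$.** Here $\gamma>130/(n-1)$. Since $n\ge131$, the number $\bar\gamma=\gamma/(1+\gamma)$ exceeds $65/(n-1)$. Also, $D>1$ implies $1/\beta-1<2\gamma/(n-1)$.

By eqn. 13, $Q_t\ge\frac12(1+\gamma)\alpha^2(\beta+\dots+\beta^t)$ for as long as the answers above are used. As $t\to\infty$, this lower bound has a limit, possibly infinite, greater than
$$
\frac{(n-1)\alpha^2}{4\bar\gamma}>\frac{65\,\alpha^2}{4\bar\gamma^2}.
$$
So the lower bound reaches $65\alpha^2/(4\bar\gamma^2)$ at some time $t_0$ that does not depend on $r$. Up to that time $\tau$ is bounded independently of $r$, so eqn. 12 holds for small $r$.

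From time $t_0$ onwards, the oracle always returns the fixed vector $g=B_{t_0}x_{t_0}$. Let $L_t=\|g\|_{B_t^{-1}}$, so that $L_{t_0}^2=g^\top x_{t_0}=Q_{t_0}$. By eqn. 7 and the Sherman–Morrison formula,
$$
\frac{L_{t+1}^2}{L_t^2}\le\frac1{\beta(1+\gamma)}\le\frac{1+\gamma/2}{1+\gamma}\le\Big(1-\frac{\bar\gamma}4\Big)^2 .
$$
Iteration $t$ reduces $g^\top x$ by $\alpha L_t$. Hence, for all $t\ge t_0$,
$$
g^\top x_t\ge Q_{t_0}-\frac{4\alpha}{\bar\gamma}\sqrt{Q_{t_0}}\ge\Big(1-\frac8{\sqrt{65}}\Big)Q_{t_0}.
$$
Since $\|g\|^2\le\tau_{t_0}Q_{t_0}$, the right side exceeds $r\|g\|$ for all small $r$. The answer therefore remains valid forever, and the iterates never enter the ball. ∎

## References

B. P. Burrell and M. J. Todd. The ellipsoid method generates dual variables. *Mathematics of Operations Research*, 10(4), 1985.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 34(3), 2005.

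M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12, 2011.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

H. Jiang, Y. T. Lee, Z. Song, and S. C.-W. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In *STOC*, 2020.

F. Kunstner, L. Balles, and P. Hennig. Limitations of the empirical Fisher approximation for natural gradient descent. In *NeurIPS*, 2019. arXiv:1905.12558.

Y. T. Lee, A. Sidford, and S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *FOCS*, 2015.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

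J. Martens. New insights and perspectives on the natural gradient method. *Journal of Machine Learning Research*, 21, 2020. arXiv:1412.1193.

A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1), 2010.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

A. Rodomanov and Y. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. *Mathematical Programming*, 199, 2023.

N. Z. Shor. Cut-off method with space extension in convex programming problems. *Cybernetics*, 13, 1977.

S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37, 1988.

M. J. Todd. The ellipsoid method redux. Preprint, 2023.

P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.
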